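# The Delivery Man Problem and the Limits of k-Opt Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischetti, Laporte and Martello obtain heuristic solutions to the *Delivery Man Problem* (DMP) by applying 3-opt exchanges to a nearest neighbour tour. We ask how much can be gained by exchanging $k$ edges instead of three. Let $n$ be the number of vertices and $q=n/k$. For all $2\le k\le n$, we construct a tree metric whose nearest neighbour tour is $k$-optimal and costs $\Omega(\sqrt q/\log 2q)$ times the optimum. In the Euclidean plane we obtain $\Omega(q^{1/3}/\log 2q)$. Conversely, for symmetric costs satisfying the triangle inequality, every $k$-optimal tour is within a factor $\sqrt q\,(n^{1/\sqrt k}\log n)^{O(1)}$ of the optimum. For such costs and $k\ge\log^2n$, the worst-case ratio is therefore $\sqrt{n/k}$, up to powers of $\log n$.

**Keywords:** Delivery Man Problem, Minimum Latency, Local Search, Worst-Case Analysis.

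---

This paper studies local search for the *Delivery Man Problem* (DMP), also called the minimum latency problem. A vehicle leaves a depot, visits $n-1$ customers and returns. Number the edges of its tour $C$ backwards, from $e_n$ to $e_1$, and let $c$ denote their lengths. The objective is the sum of the $n$ arrival times,

$$z(C)=\sum_{i=1}^n i\,c(e_i),\tag{1}$$

and $z^*$ is its minimum. All our instances are *metric*: $c$ is symmetric and satisfies the triangle inequality. A *$k$-exchange* replaces $C$ by any tour, traversed in either direction, that keeps all but at most $k$ of its edges. The tour is *$k$-optimal* if no $k$-exchange lowers (1). We write $q=n/k$ and take logarithms to base 2.

Fischetti, Laporte and Martello (1991) initialize their exact algorithm with a nearest neighbour tour improved by 3-exchanges. On their Euclidean and symmetric test sets, the average error never exceeds 7.6%. Exchanges of a few edges are also the basis of later metaheuristics, such as that of Silva, Subramanian, Vidal and Ochi (2012). Other methods give constant performance guarantees (Blum et al., 1994; Chaudhuri et al., 2003), as well as approximation schemes on trees and in the plane (Sitters, 2021). We know of no earlier worst-case analysis of $k$-opt for the DMP.

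The closest results concern the *Traveling Salesman Problem* (TSP), for which Chandra, Karloff and Tovey (1999) proved upper and lower bounds. The worst metric ratio of 2-opt is $\sqrt{n/2}$ (Hougardy, Zaiser and Zhong, 2020). For fixed $k$, the ratio is $O(n^{1/k})$ in metric spaces (Zhong, 2021) and $\Theta(\log n/\log\log n)$ in the plane (Brodowsky, Hougardy and Zhong, 2023). Thus, for the TSP, the exponent of $n$ tends to zero as $k$ grows.

We show that for the metric DMP it tends to $1/2$. The ratio is polynomial even in the plane, and it is unbounded whenever $k=o(n)$. In our examples the nearest neighbour tour is already $k$-optimal, so the lower bounds hold for every rule of selecting improving exchanges.

Section 1 analyzes a scheduling relaxation, from which Section 2 derives the examples. Section 3 develops two ways of rearranging a tour. Section 4 uses them to prove the upper bounds, and Section 5 states what remains open.

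## 1. A Scheduling Relaxation

A server starts at the origin of a half-line and moves at unit speed. Station $i$ $(i=1,\dots,p)$ lies at $y_i=s_1+\dots+s_i$, where $s_i>0$ is its *gap*. It requires $\ell_i\in(0,\ell]$ time units of work and has $w_i$ customers. Each customer has a *threshold* in $(0,\ell_i]$, and is served when the work done at its station reaches that threshold. At least one threshold at station $i$ equals $\ell_i$.

The cost of a schedule is the sum of its service times. Idling is allowed. A schedule is *$k$-preemptive* if all but at most $k$ stations receive their entire work during a single stay of the server. The *natural schedule* completes stations $1,\dots,p$ in this order, without idling. Put $w[a,b]=w_a+\dots+w_b$.

**Lemma 1.** Suppose that

$$(s_i+\ell_i)/w_i\ \text{ is nondecreasing in } i,\tag{2}$$

$$(k+1)\,\ell\,w[a,b]<2(y_b-y_a)\,w[b+1,p]\qquad(1\le a<b<p),\tag{3}$$

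$$s_p>\ell\,w[1,p].\tag{4}$$

Then no $k$-preemptive schedule is cheaper than the natural one, and any of equal cost has the same service times.

**Proof.** Suppose a station $i<p$ is unfinished when the server first reaches $y_p$. Do all its work on the first arrival at $y_i$, and idle when that work was formerly done. Each customer is delayed by at most $\ell$, and the last customer of station $i$ gains at least $2s_p-\ell$. By (4) the cost strictly decreases, and the schedule remains $k$-preemptive. We may therefore assume that no such station exists.

Call $i$ a *breakpoint* if stations $1,\dots,i$ are finished before any work is done at a later station. The breakpoints, which include $p-1$, divide the stations into blocks $[a,b]$. If $a\le i<b$, the server works in this block to the right of $y_i$, and afterwards at or to the left of $y_i$. It therefore crosses $[y_i,y_{i+1}]$ at least three times before work on the next block begins. This adds $2(y_b-y_a)$ to its travel.

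Fix a block $[a,b]$, and let $E$ be the total extra travel due to earlier blocks. If $a=b$, each of its customers is served at least $E$ later than in the natural schedule.

If $a<b$, consider the moment when work begins at a station $i$ of the block. Let $B_i$ be the set of stations of the block started so far, including $i$. At most $k+1$ of them are unfinished, so this moment is no earlier than

$$E+\sum_{j<a}(s_j+\ell_j)+\sum_{j\in B_i}(s_j+\ell_j)-(k+1)\ell .$$

Multiply by $w_i$ and sum over the block. Smith's rule (1956) states that total weighted completion time is minimized by sorting jobs by processing time over weight. By (2), the block therefore costs at least its natural cost plus $(E-(k+1)\ell)\,w[a,b]$.

The total excess over the natural schedule is thus at least

$$\sum_{\text{blocks with }a<b}\Big(2(y_b-y_a)\,w[b+1,p]-(k+1)\,\ell\,w[a,b]\Big).$$

Every term is positive by (3). If there is no term, no customer is served before its natural time. Both claims follow. □

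## 2. Lower Bounds

In our examples, large groups of customers alternate with detours serving very few. An optimal tour postpones the detours and pays once for coming back. A $k$-exchange can separate only $k$ detours from their groups, and this does not pay for the return trip.

**Theorem 1.** For all $2\le k\le n$, there are instances with $n$ vertices on which every nearest neighbour tour $C$ is $k$-optimal and

(a) the distances are those of a weighted tree, and $z(C)/z^*=\Omega(\sqrt q/\log 2q)$;

(b) the distances are those of the Euclidean plane, and $z(C)/z^*=\Omega(q^{1/3}/\log 2q)$.

The implied constants are absolute. Several customers may share a location, called a *site*. Distinct locations are discussed after the proof.

### 2.1 The stations

Let $\ell=2^\mu\ge8$ and $H=k\ell$. Put $w=\ell$ in case (a) and $w=\ell^2$ in case (b), and let $J=\log(\ell w)$. The stations are arranged from left to right in levels $j=0,\dots,J$.

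- A level $j\le\mu$ has $H2^{-j}$ *long* stations, each with $w$ customers, work $\ell$ and gap $25\cdot4^j$.
- A level $j>\mu$ has one *short* station, with $wH2^{-j}$ customers and gap $25H2^j$. Its work is 2 in case (a) and 1 in case (b).

Every level $j$ thus has $wH2^{-j}$ customers and total gap $25H2^j$. Its stations satisfy $w_i/s_i=w4^{-j}/25$.

Condition (2) holds because $25\cdot4^\mu+\ell\le25\cdot4^{\mu+1}$. Condition (4) holds because $s_p=25H\ell w$ and $w[1,p]<2wH$.

For (3), let $b<p$ belong to level $j$. We claim that

$$w[a+1,b]\le\tfrac4{25}\,w2^{-j}(y_b-y_a).$$

If stations $a+1,\dots,b$ all lie in levels $j-1$ and $j$, this follows from their ratios $w_i/s_i$. Otherwise $y_b-y_a\ge25H2^{j-1}$, and the right-hand side is at least $2wH$.

Since $w_a\le2w_{a+1}$, we have $w[a,b]\le3w[a+1,b]$. Also $(k+1)\ell\le2H$. The left-hand side of (3) is therefore at most $\frac{24}{25}wH2^{-j}(y_b-y_a)$. As $w[b+1,p]\ge wH2^{-j-1}$, condition (3) holds.

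In both instances below, one of the $k$ customers of the last station is omitted, and the return to the depot takes its place. The return time is at least the first arrival time at that station plus its distance from the depot. A tour is *natural* if it visits the stations from left to right and their sites in the order listed.

### 2.2 Trees

Take the half-line with the depot at its origin, and attach a path of length $\ell_i/2$ at each $y_i$. A short station has one site, at the tip of its path. A long station has sites at depths $1,2,4,\dots,\ell/2$. The first holds $w-\mu+1$ customers and the others one each.

From depth $d$, the next site on the path is at distance $d$, and all other unvisited sites are farther away. From a tip, the closest unvisited site is the first one of the next station. Every nearest neighbour tour is therefore natural.

Any tour defines a schedule by projection onto the half-line. Count as work the time spent descending a part of a path for the first time, and the $\ell_i/2$ time units following the first arrival at its tip. Give customers at the tip the threshold $\ell_i$, and give every other customer a threshold equal to its depth.

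A customer's arrival time is then at least its service time, less $\ell_i/2$ if it is at a tip. Hence $z$ is at least the cost of the schedule plus a constant independent of the tour, with equality for natural tours.

After a $k$-exchange of a natural tour, all but $k$ stations still have their customers visited consecutively. The schedule is therefore $k$-preemptive, and by Lemma 1 natural tours are $k$-optimal.

### 2.3 The Euclidean plane

Put the depot at the origin. A short station is one site on the horizontal axis. A long station consists of $\ell$ sites at unit spacing along a path that starts on the axis, rises by $\ell/2-2$, moves right by 3, and descends to the axis. Its first site holds $w-\ell+1$ customers and the others one each.

Leave an empty vertical strip of width $s_i+1$ before station $i$. Again every nearest neighbour tour is natural.

The length of an edge is at least the sum of $s_i$ over the strips it crosses, plus 1 if it ends at a new site. A tour therefore defines a schedule that does one unit of work just before each first arrival at a site. Give the customers of the $j$th site of a station the threshold $j$.

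Only the first site holds more than one customer. Hence the arrival times at a station sum to at least its service times, with equality for natural tours. As in Section 2.2, natural tours are $k$-optimal.

### 2.4 Comparison with the optimum

A natural tour reaches the $i$th station of level 0 after time $(i-1)\ell$. Its cost is therefore $\Omega(w\ell H^2)$.

Now visit the first site of every long station, return to the depot, and then follow the natural tour.

- The first pass completes level $j$ by time $O(H2^j)$, so it costs $O(wH^2)$ per level.
- The other customers of long stations are reached by time $O(H\ell)$. There are at most $2H\mu$ of them in case (a), and $2H\ell$ in case (b). They cost $O(wH^2\log\ell)$.
- A level $j>\mu$ is reached by time $O(H2^j)$ and costs $O(wH^2)$. So does the return.

Since $J=O(\log\ell)$, we obtain $z^*=O(wH^2\log\ell)$. The ratio is $\Omega(\ell/\log\ell)$.

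The instance has fewer than $2kw\ell$ vertices. Take the largest $\ell$ with $2kw\ell\le n$, and place any missing customers at the depot, where natural tours serve them first. Then $\ell=\Theta(\sqrt q)$ in case (a) and $\ell=\Theta(q^{1/3})$ in case (b). If no $\ell\ge8$ fits, $q$ is bounded and any instance on a ray from the depot will do. This proves Theorem 1. □

The equality case of Lemma 1 shows that a $k$-exchange from a natural tour to any non-natural tour strictly increases the cost. We may therefore separate coincident vertices by sufficiently small positive distances. The heuristic then starts from a natural tour and never leaves the natural tours, so its output satisfies the same lower bounds.

## 3. Rearranging a Tour

The notation of Sections 1 and 2 is no longer needed. Let $C$ be a $k$-optimal tour, with $k\ge3$. Let $t(v)$ be the arrival time at $v$ in a fixed optimal tour, with $t=0$ at the depot. We use three facts.

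- We have $c(v,v')\le|t(v)-t(v')|$. Hence the vertices with $t\le x$ can be divided into at most $x/d+1$ *cells* of diameter at most $d$.
- At most $z^*/x$ vertices have $t>x$.
- The length of $C$ is at most $2z^*$. In particular $z(C)\le2nz^*$.

New tours will be described as closed walks from the depot through all vertices. Such a walk uses each edge of $C$ at most once, together with additional edges called *joins*. Keeping only first visits turns it into a tour without delaying any arrival. An edge of $C$ can be lost only if it touches the depot or an end of a join. For $k\ge10$, *a walk with at most $k/5$ joins therefore gives a $k$-exchange*.

### 3.1 Postponing sparse paths

For each power of two $r$, let $L_r$ be the total length of the edges $e_i$ with $r<i\le2r$. Fix $r$ maximizing $rL_r$; we may assume $L_r>0$. Let $0<\delta\le10^{-4}$ be a parameter and put $\Lambda=z^*/(\delta r)$. Call $v$ *central* if $t(v)\le\Lambda$. At most $\delta r$ vertices are not central.

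Let $P$ be the smallest subpath of $C$ that has central ends and contains the edges counted in $L_r$. Scale the costs so that $P$ has length 1, and put $\rho=1/\Lambda$. Then $z^*=\delta r/\rho$, and by (1)

$$z(C)\le z^*+2r(1+\log n)=O(1+\rho\,\delta^{-1}\log n)\,z^*.\tag{5}$$

Our task is to bound $\rho$. Put $A=10^4$, and assume from now on that $\rho\ge600A^2$. Since $1\le2z^*$, we have $r\ge\rho/(2\delta)$.

The path $P$ has at most $2r$ edges. At most $3r$ arrivals follow its start, and at least $r/2$ follow its end. Some central vertex $y$ is followed by between $r/2$ and $2r/3$ arrivals. At least $r/4$ arrivals lie between the end of $P$ and $y$. Since $L_{r/2}\le2L_r\le2$, the tour reaches $y$ at most 3 time units after entering $P$.

The central vertices cut $P$ into subpaths called *links*. A link of length $x$ is *sparse* if it has at most $10\delta rx$ interior vertices. The other links have total length at most $1/10$.

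For $W\le1$, divide the positions along $P$ into consecutive intervals of length $Wr$. The links whose first vertex falls in the same interval form a *window* of width $W$. There are at most $3/W$ windows. The *span* of a window is the smallest subpath containing its sparse links.

**Lemma 2.**

(a) A subpath of $P$ with central ends and $m$ edges has length at most $100(\Lambda+m/r)$. A sparse link has length at most $25\Lambda$.

(b) If $W\ge A/\rho$, the span of a window has at most $2Wr$ vertices and length at most $300W$.

(c) The sparse links shorter than $A\Lambda/k$ have total length at least $4/5$.

**Proof.** Any $j$ paths with central ends can be strung into a walk between two prescribed central vertices, using at most $j+1$ joins of total length at most $2\Lambda$. Indeed, add the path through all central vertices in order of $t$, duplicate some of its edges to correct the parities, and shortcut an Euler trail.

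Let $S$ be a family of edge-disjoint subpaths of $P$ with central ends. Suppose they have total length $x\ge2\Lambda$ and at most $rx/100$ interior vertices. Let $Q$ be the smallest subpath containing them. Delete their edges and interior vertices, and string the remaining parts of $Q$ into a walk between its ends. String the members of $S$ into a closed walk from $y$, and insert it there.

The arrivals after $Q$, up to $y$, gain at least $x-2\Lambda$. Those after $y$ lose at most $4\Lambda$. The moved vertices lose at most $3+4\Lambda\le4$. Writing $|Q|$ for the number of vertices of $Q$ and $c(Q)$ for its length, the change in $z$ is at most

$$|Q|\,c(Q)+5r\Lambda-rx/5.\tag{6}$$

If $S$ has one member, the first term can be omitted and the move is a 3-exchange. In that case $x\le25\Lambda$. This proves (a).

A sparse link consequently has at most $r/\rho$ interior vertices. A span thus has at most $Wr+r/\rho+2\le2Wr$ vertices, and (a) bounds its length. This proves (b).

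Suppose (c) fails. Then the sparse links of length at least $A\Lambda/k$ have total length above $1/10$, and $k\ge400$ by (a). For $W=A/\rho$, some window contains such links of total length at least $A\Lambda/30$. Choose at most $k/20$ of them with total length $x\ge A\Lambda/40=250\Lambda$. The move above uses at most $k/10+3\le k/5$ joins. By (b), $|Q|c(Q)\le600W^2r\le r\Lambda$. Hence (6) is negative, a contradiction. □

### 3.2 Removing short cycles

The next lemma builds on an idea used by Zhong (2021) for the TSP: contract short portions of the optimal tour, and look for short cycles.

Let $h\ge1$ be an integer, $\gamma=2h$ and $X\ge n^{1/h}+2$. Let $Q$ be a subpath of $P$ containing some edge-disjoint subpaths, called *pieces*. Suppose the ends of the pieces are distributed among $N$ nonempty cells of diameter at most $d$. Let $\bar Q$ be obtained from $Q$ by identifying the ends within each cell.

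A *ring* is a set of at most $\gamma$ pieces forming a cycle in $\bar Q$. Loops and parallel pairs count as cycles. A ring becomes a closed walk on adding one join of length at most $d$ per piece. Deleting a piece means deleting its edges and interior vertices.

**Lemma 3.** All but at most $XN$ pieces can be partitioned into rings whose deletion leaves $\bar Q$ connected. If $S$ is a union of some of these rings, $Q-S$ can be made into a walk between the ends of $Q$ by at most $3|S|$ joins, each of length at most $d$.

**Proof.** Set aside fewer than $N$ pieces that suffice to keep $\bar Q$ connected, and regard the others as edges between cells. By the Moore bound, a graph on $N$ vertices with no cycle of length at most $2h$ has at most $(N^{1/h}+1)N$ edges (see Alon, Hoory and Linial, 2002). Removing rings greedily gives the first claim.

Deleting $S$ leaves an even number of loose ends in each cell. Pair them within cells, using $|S|$ joins. This produces a main walk between the ends of $Q$, and at most $|S|$ closed walks. While a closed walk remains, the connectivity of $\bar Q-S$ shows that one of them shares a cell with the main walk. Insert it there, using two joins. □

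## 4. Upper Bounds

### 4.1 Arbitrary k-optimal tours

**Theorem 2.** There is an absolute constant $\beta$ such that, for all $2\le k\le n$, every $k$-optimal tour $C$ of a metric instance satisfies

$$z(C)\le\beta\sqrt q\,\big(n^{1/\sqrt k}\log n\big)^{\beta}\,z^*.$$

The idea is that an expensive tour must pass the same places many times. If these passages are far apart in time, a sparse ring can be postponed to a later passage. If they are close together, some edges can be dropped with little disturbance to the order of service.

**Proof.** For $k<144$ the claim follows from $z(C)\le2nz^*$. Otherwise put

$$h=\min\{\lfloor\sqrt k/12\rfloor,\lceil\log n\rceil\},\qquad\gamma=2h,\qquad X=X_0\,n^{1/h}\log^2n,\qquad\delta=X^{-2},$$

where $X_0$ is a sufficiently large absolute constant. Let $j=\lfloor k/(35\gamma^2)\rfloor$. Then $j\ge\max\{1,k/X\}$, and any walk with at most $7j\gamma^2$ joins gives a $k$-exchange.

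Since $n^{1/h}\le2n^{24/\sqrt k}$, by (5) it suffices to derive a contradiction from

$$\rho>X^{13}\sqrt q.\tag{7}$$

*Choice of scales.* The edges of $P$ shorter than $1/(10r)$ have total length at most $1/5$. Classify the other edges, within factors of 2, by their own length and by the length of their link. There are $O(\log^2n)$ classes. By Lemma 2(c), there are numbers

$$\frac1{10r}\le u\le\ell\le\frac A{k\rho}\tag{8}$$

and a set $F$ of at least $2/(Xu)$ edges with lengths in $[u,2u)$, all lying in sparse links with lengths in $[\ell,2\ell)$. Define

$$W_1=\frac{\sqrt{ku}}{X^3},\qquad\tau=\max\Big\{\frac u{X^2\ell},\frac{X^6}{\rho W_1}\Big\},\qquad W=\frac{X^6}{\rho\tau},\qquad d=\frac{\ell\tau}{X^2}.$$

By (7) and (8), $X^{26}/(10\rho^2)\le ku\le A/\rho$. It follows that

$$\frac{X^6}\rho\le W\le W_1,\qquad XW\le\tau\le X^{-2},\qquad\frac u{X^4}\le d\le\Lambda.\tag{9}$$

Windows now have width $W$.

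In each window, apply Lemma 3 to the span, taking as pieces the links that meet $F$. Their ends lie in at most $2/(\rho d)$ cells of diameter at most $d$. Call the resulting rings *link rings*. The number of edges of $F$ outside link rings is at most

$$\frac3W\cdot\frac{2X}{\rho d}\cdot\frac{2\ell}u=\frac{12}{X^3u}.$$

Remove them from $F$. Also remove the edges with an end satisfying $t>X^2z^*u$; there are at most $2/(X^2u)$ of these. At least $1/(Xu)$ edges remain.

Divide their ends into $N$ *fine cells* of diameter at most $u/X^4$. By (7),

$$N\le X^6z^*+1\le X^5r/\rho\le k\rho/X^{21}.\tag{10}$$

Call an edge of $F$ *recurrent* if one of its ends shares a fine cell with a vertex more than $\tau r$ positions later on $C$.

In both cases below, we first compute the change in $z$ as if joins had length zero. We then add $3r$ times their total length.

*Case 1: at least half of the edges of $F$ are recurrent.* Some window contains at least $W/(6Xu)$ recurrent edges. A link ring contains at most $2\gamma\ell/u$ edges of $F$. By (8) and (9), at least $W/(12X\gamma\ell)\ge j$ link rings of this window contain a recurrent edge.

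Remove $j$ such rings from the span $Q$, and reconnect $Q$ by Lemma 3. Close each ring, and insert it with two joins at the later vertex $v$ supplied by its recurrent edge. This uses at most $6j\gamma$ joins, each of length at most $d$.

Consider one ring, of length $x\ge\ell$. Its vertex $v$ lies $p\ge\tau r-2Wr\ge\tau r/2$ positions beyond the end of $Q$. Postponing the ring advances these $p$ arrivals by $x$.

The ring has at most $10\delta rx$ interior vertices. Each is now reached no later than $v$ was before. The subpath from the start of $Q$ to the end of a sparse link containing $v$ has at most $p+4Wr\le2p$ edges. By Lemma 2(a), each interior vertex therefore loses at most $300p/r$. The net gain for this ring is at least

$$xp-3000\,\delta xp\ge\ell\tau r/4 .$$

The vertices left in $Q$ lose at most $600W^2r\le kur/X^5\le j\ell\tau r/X^2$ in total. The joins cost at most $18j\gamma dr\le j\ell\tau r/X$. These losses sum to less than the gain $j\ell\tau r/4$, contradicting $k$-optimality.

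*Case 2: more than half of the edges of $F$ are not recurrent.* Keep only the non-recurrent edges in $F$. Then discard those in windows containing fewer than $m=W/(X^2u)$ of them. At least $1/(X^2u)$ edges remain. By (8) and (9), $m\ge2k$.

Group the windows into *epochs* of $\lceil\tau/W\rceil$ consecutive windows. By Lemma 2(b), the span of an epoch has at most $4\tau r$ vertices and length at most $600\tau$.

The ends of edges of $F$ in any one fine cell lie within $\tau r$ positions of each other. Each fine cell therefore meets edges of $F$ from at most three epochs. By averaging, some epoch contains $f>0$ edges of $F$, with ends in $N'$ fine cells, where $N'\le3NX^2uf$. Using (8), (10) and $f\le600\tau/u$, we obtain

$$X^2N'\le f,\qquad N'\le\frac k{X^{12}W},\qquad\frac{X^2N'}m\le\Big(\frac{W_1}W\Big)^2 .$$

We can therefore choose $b\le\lceil(W_1/W)^2\rceil$ windows of this epoch that together contain at least $\max\{X^2N',2k\}$ edges of $F$.

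Let $Q$ be the span of the single chosen window if $W=W_1$, and the span of the epoch otherwise. Apply Lemma 3 to $Q$ with the fine cells, taking the chosen edges as pieces. At least half of them lie in rings. Let $S$ be the union of $j$ of these rings. We now eliminate $S$ from the tour, which advances each of at least $r/2$ arrivals after $P$ by at least $ju$.

If $W=W_1$, delete $S$ and reconnect $Q$ by Lemma 3. This uses at most $3j\gamma$ joins.

If $W<W_1$, then $\ell\tau=u/X^2$ and $d=u/X^4$. To avoid reordering the whole epoch, we proceed in three steps.

1. Remove the link rings containing edges of $S$, close them, and reconnect the spans of their windows by Lemma 3. These rings have at most $j\gamma^2$ links, of total length $x\le2j\gamma^2\ell$. This takes at most $4j\gamma^2$ joins. It leaves a main walk between the ends of $Q$, and some closed walks.

2. Delete $S$ from the closed walks, and pair the loose ends within fine cells. This takes at most $j\gamma$ joins and leaves at most $j\gamma$ closed walks.

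3. Insert the closed walks into the main walk one at a time, using at most two joins each. This is possible because the walks cover all vertices and edges of $Q-S$, and $\bar Q-S$ is connected. Some remaining closed walk therefore always shares a vertex or a fine cell with the main walk.

The insertions delay at most $4\tau r$ vertices by at most $x$. The interior vertices of the removed link rings number at most $10\delta rx$, and each loses at most $600\tau$. These losses total at most

$$5\tau rx\le10\gamma^2jur/X^2\le jur/X.$$

For either value of $W$, the rearrangement within windows costs at most

$$600\,bW^2r\le1200\,kur/X^6\le jur/X.$$

There are at most $7j\gamma^2$ joins, each of length at most $u/X^4$, and they also cost at most $jur/X$. The total change in $z$ is at most $jur\,(3/X-1/2)<0$. This again contradicts $k$-optimality. □

### 4.2 Nearest neighbour tours

When $C$ is itself a nearest neighbour tour, Lemma 2 alone suffices. Among such tours, both parts of Theorem 1 are best possible up to logarithmic factors, already for $k=3$.

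**Theorem 3.** Let $3\le k\le n$, and let $C$ be a $k$-optimal nearest neighbour tour of a metric instance. Then $z(C)=O(\sqrt q\log n)\,z^*$. In the Euclidean plane, $z(C)=O(q^{1/3}\log n)\,z^*$.

**Proof.** Take $\delta=10^{-4}$ and $u_0=A\Lambda/k$. By (5), we may assume $\rho\ge600A^2$. By Lemma 2(c), the edges of $P$ shorter than $u_0$ have total length at least $4/5$.

Consider those with length in $[u,2u)$, where $u=u_0/2^i$ and $i\ge1$. Their initial vertices are pairwise at least $u$ apart, since the later of two such vertices was still available when the earlier was left. This is the separation property used by Rosenkrantz, Stearns and Lewis (1977).

At most $\sqrt{z^*/u}+1$ of these vertices have $t\le\sqrt{z^*u}$, and at most $\sqrt{z^*/u}$ have a larger $t$. No edge is longer than $z^*$, and $z^*\le n\Lambda$. The total length of the class is therefore

$$O(\sqrt{z^*u})=O\big(\Lambda\sqrt{q/2^i}\big).\tag{11}$$

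Summing over $i$ gives $1=O(\Lambda\sqrt q)$, that is, $\rho=O(\sqrt q)$.

In the plane, consider only the edges of links shorter than $u_0$. Their initial vertices lie within $u_0$ of a path of length at most $\Lambda$. The open discs of radius $u/2$ around them are disjoint and lie in a region of area $O(\Lambda u_0)$. Class $i$ thus also has total length $O(2^i\Lambda)$. Use this bound when $2^i\le q^{1/3}$, and (11) otherwise. Summing gives $\rho=O(q^{1/3})$.

Both claims now follow from (5). □

## 5. Conclusion

On metric instances with $k\ge\log^2n$, the worst-case ratio of $k$-opt for the DMP is $\sqrt{n/k}$, up to powers of $\log n$. This holds whether the search starts from an arbitrary tour or from a nearest neighbour tour. For fixed $k$, the exponent of $n$ lies between $1/2$ and $1/2+O(1/\sqrt k)$. No version of the Fischetti–Laporte–Martello heuristic with $k=o(n)$ has a constant guarantee, even on trees or in the plane.

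Two gaps remain. For small fixed $k$, including $k=3$, we have not determined the exponent for arbitrary $k$-optimal tours, since Theorem 3 covers only nearest neighbour tours. In the plane, for arbitrary $k$-optimal tours and $k\ge\log^2n$, our bounds leave the exponent of $n/k$ between $1/3$ and $1/2$.
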